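\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bP}{\mathbf P}
\newcommand{\bI}{\mathbf I}

\begin{document}
\begin{center}
{\bf\large The entropy of the knots -- asymptotically optimal locality\\ of orthonormal splines}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The smallest total support of an orthonormal spline basis is determined up to a lower order term. The splines have a fixed degree $k\ge1$, arbitrary simple knots in $[0,1]$, and zero boundary conditions. If $\cE$ is the entropy, in bits, of the lengths of the knot intervals, then the minimum equals $k\cE+O_k(\log^3(\cE+2))$. A basis adapted to the knots has total support at most $k\cE+2k$. It never does worse than the dyadic splinet of Liu, Nassar and Podg\'orski, and on graded knots it can do better by an unbounded factor. The lower bound holds for every orthonormal basis, including those with disconnected supports. It shows that on equally spaced knots the splinet has the optimal leading constant. The same method gives the asymptotically smallest number of non-zero entries in a matrix that orthonormalizes the $B$-splines and, for equally spaced knots, the asymptotically smallest total support of an approximately orthonormal basis.
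\end{abstract}

{\small
\noindent{\bf keywords:} $B$-splines, orthogonalization, splinets, entropy, Kraft inequality.

\noindent{\bf AMS:} 65D07, 65F25, 65F50
}

\section{Introduction}
The $B$-splines of degree $k$ on $[0,1]$ are local. The lengths of their supports add up to at most $k+1$, however many knots are used. Some of this locality is lost when they are orthogonalized, and the loss depends strongly on the method. Liu, Nassar and Podg\'orski \cite{LNP} introduced a dyadic method that produces an orthonormal basis called a \emph{splinet}. Their main result is that, with $n=k2^N-1$ internal knots, its total support is
\begin{equation}\label{eq:old}
kN=k\log\frac{n+1}{k},
\end{equation}
wherever the knots lie. Here and below $\log$ has base two. It is natural to ask whether another orthonormal basis of the same space can do better.

We answer this question, up to a lower order term, for every $k\ge1$ and every sequence of simple knots, under the zero boundary conditions used in \cite{LNP}. The answer is governed by the entropy $\cE$ of the lengths of the knot intervals, which is at most $\log(n+1)$ and may be much smaller. The least total support $\tau^*$ of an orthonormal basis satisfies
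\begin{equation}\label{eq:new}
k\cE-C\log^3(\cE+2)\le\tau^*\le k\cE+2k,
\end{equation}
where $C$ depends only on $k$. The upper bound comes from replacing the dyadic tree of a splinet by a tree adapted to the knots. The lower bound is the main contribution. It assumes nothing about how the basis is constructed or about the shape of the supports.

The problem also has a matrix form. If $\bH$ is the $d\times d$ Gram matrix of the $B$-splines, then the orthonormal bases correspond to the square matrices $\bP$ with
\begin{equation}\label{eq:diag}
\bP^\top\bH\bP=\bI,\qquad\text{or equivalently}\qquad \bP\bP^\top=\bH^{-1}.
\end{equation}
We show that, for fixed $k$ and uniformly in the knots, the sparsest such matrix has $(1+o(1))\,kd\log d$ non-zero entries. Finally, we allow an error $\varepsilon$ in the orthonormality relations. For equally spaced knots, the least total support is then asymptotic to $k\log M$ as $M=\min\{d,\log(1/\varepsilon)\}$ grows.

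Section~\ref{sec:basics} fixes the notation and states the classical facts that we use. Earlier work is reviewed in Section~\ref{sec:earlier}, and the adapted basis is constructed in Section~\ref{sec:adaptive}. The results are stated in Section~\ref{sec:eff}. All proofs are collected in Section~\ref{sec:proofs}.

\section{Background on the $B$-splines}\label{sec:basics}
\subsection{Knots, supports and entropy}
Let $n\ge k\ge1$ and $0=\xi_0<\xi_1<\dots<\xi_{n+1}=1$. We consider the splines of degree $k$ and class $C^{k-1}$ on these knots whose derivatives of orders $0,\dots,k-1$ vanish at both endpoints. (In \cite{LNP}, $k$ is called the order.) They form a subspace of $L_2[0,1]$ of dimension $d=n+1-k$. It is spanned by the $B$-splines $B_1,\dots,B_d$, where $B_i$ is positive on $(\xi_{i-1},\xi_{i+k})$ and zero elsewhere. We take $B_i$ to be the usual partition-of-unity $B$-spline multiplied by $\sqrt{(k+1)/(\xi_{i+k}-\xi_{i-1})}$, and put $\bH=[\langle B_i,B_j\rangle]$.

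The \emph{total support} of a basis $f_j=\sum_iP_{ij}B_i$, $j=1,\dots,d$, is
\[
\tau=\sum_j|\operatorname{supp}f_j|.
\]
The symbol $|\cdot|$ stands for the Lebesgue measure of a union of intervals and for the cardinality of a finite set. The minimum of $\tau$ over all orthonormal bases is denoted by $\tau^*$. The \emph{entropy of the knots} is
\[
\cE=\sum_{j=1}^{n+1}p_j\log\frac1{p_j},\qquad p_j=\xi_j-\xi_{j-1}.
\]

The letter $C$ denotes positive constants that depend only on $k$ and may change from line to line. The norm of a matrix is the spectral norm, and $\mathbf A_{S,T}$ is the submatrix of $\mathbf A$ with rows in $S$ and columns in $T$. For sets of integers, $S<T$ means $\max S<\min T$.

\subsection{Three classical properties}
We use the following facts. See \cite{deBoorSurvey} for the first and the third, and \cite{deBoorTP} for the second.
\begin{description}
\item[(B1)] \emph{Local independence.} If $f=\sum_ia_iB_i$ and $a_j\ne0$, then $f$ does not vanish identically on any knot interval contained in $\operatorname{supp}B_j$.
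\item[(B2)] \emph{Total positivity.} If $i_1<\dots<i_s$ and $x_1<\dots<x_s$, then $\det[B_{i_a}(x_b)]_{a,b=1}^s\ge0$. The determinant is positive if $B_{i_a}(x_a)>0$ for all $a$.
\item[(B3)] \emph{Stability.} There is $\kappa\in(0,1)$, depending only on $k$, such that all eigenvalues of $\bH$ lie in $[\kappa,1]$.
\end{description}

\section{Earlier orthogonalizations and bounds}\label{sec:earlier}
\subsection{One-sided, two-sided and dyadic methods}
The Gram--Schmidt method can be applied to the $B$-splines from one end of the interval or from both ends, see \cite{Mason,Redd}. On equally spaced knots the total supports are about $n/2$ and $n/4$, respectively. The dyadic method of \cite{LNP} reduces this to \eqref{eq:old}. The same paper shows that a dyadic method stopped at level $l$ has total support at most $k(l+2)$, and it estimates the resulting error for $k=1$ and equally spaced knots.

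The construction was later carried over to splines with zero integral \cite{ZB}. It was also extended to a wider class of positive definite matrices in \cite{KPW}, where it is related to nested dissection \cite{George}. The splinet is described in \cite{Pod} as optimal with respect to total support. We are not aware of an earlier lower bound that covers all orthonormal spline bases.

\subsection{Lower bounds for related problems}
The closest result known to us is due to Cheon and Shader \cite{CS}. They found the least number of non-zero entries in an orthogonal matrix that has a column without zeros, and showed that the Haar matrix attains it. The case $k=1$ of Proposition~\ref{prop:kraft} below is a spline counterpart of their result.

Two ideas in our proof come from complexity theory. Lower bounds of order $d\log d$ for circuits of depth two are obtained by counting, at each scale, the vertices that connect two sets, see \cite{DDPW,Pudlak}. Interleaved sets at all scales are used for search trees in \cite{Wilber} and for partial sums in \cite{PD}. To obtain the exact coefficient $k$, we combine these ideas with total positivity, an integral identity for random lattices, and a resampling argument that handles scattered supports.

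\section{The adaptive splinets -- orthogonalization along a tree}\label{sec:adaptive}
\subsection{Tree structures}
Put $r=\lceil(n+1)/k\rceil$, $\zeta_a=\xi_{ak}$ for $0\le a<r$, and $\zeta_r=1$. The intervals $Q_a=[\zeta_{a-1},\zeta_a]$, $a=1,\dots,r$, are called \emph{blocks}. As in \cite{LNP}, the $B$-splines are grouped into \emph{tuplets}
\[
\mathbf B_a=\{B_i:(a-1)k<i\le\min(ak,d)\},\qquad a=1,\dots,r-1.
\]
The members of $\mathbf B_a$ are supported in $Q_a\cup Q_{a+1}$.

Consider a full binary tree whose leaves, from left to right, are $Q_1,\dots,Q_r$. The leaves under a node $v$ form an interval $I_v$. Let $V_v$ be the span of those tuplets $\mathbf B_a$ for which $\zeta_a$ is interior to $I_v$. Its elements are supported in $I_v$. At a leaf $V_v=\{0\}$, and at the root $V_v$ is the whole spline space.

If $v$ has children $v'$ and $v''$, then $I_{v'}$ and $I_{v''}$ meet at a single point $\zeta_{a(v)}$. Hence $V_{v'}\perp V_{v''}$, and the space
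\[
W_v=V_v\ominus(V_{v'}\oplus V_{v''})
\]
has dimension $|\mathbf B_{a(v)}|\le k$. The spline space is the orthogonal sum of the spaces $W_v$ over the internal nodes. The \emph{cost} of the tree is
\begin{equation}\label{eq:cost}
\sum_{v\text{ internal}}|I_v|=\sum_{a=1}^r|Q_a|\operatorname{depth}(Q_a).
\end{equation}
We call a tree \emph{balanced} if all its leaves have depth at most $\lceil\log r\rceil$.

\subsection{The adaptive algorithm}
\begin{description}
\item{\sc Step 1:} Choose a tree of least cost, for example by the Hu--Tucker algorithm \cite{HT}.
\item{\sc Step 2:} Visit the internal nodes, children before parents. At $v$, subtract from the members of $\mathbf B_{a(v)}$ their projections onto $V_{v'}\oplus V_{v''}$. Orthonormalize the remainders to obtain a basis of $W_v$.
\end{description}
We call the resulting orthonormal basis the \emph{adaptive splinet}. If $n+1=k2^N$ and the balanced tree is used instead, then {\sc Step 2} gives the splinet of \cite{LNP}, up to the choice of a basis within each $W_v$.

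\section{Efficiency and optimality}\label{sec:eff}
\subsection{Locality}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\ge k\ge1$ and let $0=\xi_0<\dots<\xi_{n+1}=1$ be arbitrary.
\begin{itemize}
\item[(i)] The adaptive splinet has total support
\[
\tau\le k\min\Big\{\cE+2,\ \Big\lceil\log\frac{n+1}k\Big\rceil\Big\}.
\]
\item[(ii)] Every orthonormal basis of the spline space has total support
\[
\tau\ge k\cE-C\log^3(\cE+2),
\]
where $C$ depends only on $k$.
\end{itemize}
\end{theorem}

Thus, for fixed $k$, we have $\tau^*/\cE\to k$ whenever $\cE\to\infty$. Also, a family of knot sequences admits orthonormal bases of bounded total support if and only if its entropies are bounded.

\begin{example}\label{ex:geo}
For the geometric knots $\xi_i=2^{i-n-1}$, $i\ge1$, we have $\cE=2-2^{1-n}$. The adaptive splinet has $\tau<4k$ for all $n$, while \eqref{eq:old} is unbounded.
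\end{example}

The error term in (ii) disappears if supports are measured in groups of $k$ knot intervals. The result then has the form of Kraft's inequality for prefix codes.

\begin{proposition}\label{prop:kraft}
Cut $[0,1]$ into consecutive intervals $J_1,\dots,J_s$, each made of at least $k$ knot intervals. For an orthonormal basis, let $D_a$ be the number of its elements that do not vanish identically on $J_a$. Then, for all positive $w_1,\dots,w_s$ with sum one,
\begin{equation}\label{eq:kraft}
\sum_aw_aD_a\ge k\sum_aw_a\log\frac1{w_a}.
\end{equation}
Consequently, $\sum_a2^{-D_a/k}\le1$.
\end{proposition}

This gives explicit bounds in two important cases.

\begin{corollary}\label{cor:explicit}
\begin{itemize}
\item[(i)] For $k=1$ and arbitrary knots, $\cE\le\tau^*\le\cE+2$.
\item[(ii)] Let the knots be equally spaced, with $n+1=k2^N$. There is an orthonormal basis with
\[
\tau\le kN-\tfrac12(k-1)(1-2^{-N}).
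\]
Every orthonormal basis whose supports are intervals has
\[
\tau\ge kN-2(k-1)(1-2^{-N}).
\]
\end{itemize}
\end{corollary}

In the equally spaced dyadic case, the value \eqref{eq:old} is therefore exactly minimal for $k=1$. For $k\ge2$ it is not minimal, but by Theorem~\ref{thm:main} it exceeds the minimum by at most $C\log^3(N+2)$. Table~\ref{tab:comp} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}\toprule
Knots & Dyadic splinet & Adaptive splinet & Any orthonormal basis\\\midrule
Equally spaced & $kN$ & $\le kN$ & $\ge kN-C\log^3(N+2)$\\
Arbitrary & $kN$ & $\le k\min\{N,\cE+2\}$ & $\ge k\cE-C\log^3(\cE+2)$\\
Example~\ref{ex:geo} & $kN$ & $<4k$ & $\ge1$\\\bottomrule
\end{tabular}
\caption{Total supports for $n+1=k2^N$.}\label{tab:comp}
\end{table}

\begin{remark}
We do not claim that the error term in Theorem~\ref{thm:main} is sharp. For $k\ge2$ we do not know whether $k\cE-\tau^*$ is bounded in terms of $k$ alone.
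\end{remark}

\subsection{Approximate orthogonality}
Call a basis \emph{$\varepsilon$-orthonormal} if its Gram matrix $\mathbf G$ satisfies $\|\mathbf G-\bI\|\le\varepsilon$. The first part of the next result gives an error bound for the early stopping proposed in \cite{LNP}. It holds for all degrees and knots and does not depend on $n$. The second part shows that, on equally spaced knots, early stopping has the optimal leading term.

\begin{proposition}\label{prop:approx}
Let $0<\varepsilon\le1/4$ and $M=\min\{d,\log(1/\varepsilon)\}$.
\begin{itemize}
\item[(i)] For arbitrary knots and every integer $l\ge1$, there is a basis with
\[
\tau\le k(l+2),\qquad\|\mathbf G-\bI\|\le2\kappa^{-2}(1-\kappa)^{2^l-2}.
\]
Moreover, there is an $\varepsilon$-orthonormal basis with $\tau\le k\log M+C$.
\item[(ii)] For equally spaced knots, every $\varepsilon$-orthonormal basis has
\[
\tau\ge k\log M-C\log^3(2+\log M).
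\]
\end{itemize}
\end{proposition}

\subsection{Computational efficiency}
With any tree, the number of inner products is linear in $d$, as it is for the dyadic method. The least possible number of non-zero coefficients turns out to be asymptotically the same for all knots.

\begin{proposition}\label{prop:sparse}
Let the knots be arbitrary.
\begin{itemize}
\item[(i)] For any tree, {\sc Step 2} needs at most $(5k+1)d/2$ inner products. For a balanced tree, the resulting matrix $\bP$ has at most $kd\lceil\log((n+1)/k)\rceil$ non-zero entries.
\item[(ii)] Every matrix $\bP$ satisfying \eqref{eq:diag} has at least
\[
kd\log d-Cd\log^3(2+\log d)
\]
non-zero entries.
\end{itemize}
\end{proposition}

\begin{remark}
The proofs of Theorem~\ref{thm:main}(ii), Proposition~\ref{prop:kraft} and Proposition~\ref{prop:sparse}(ii) use orthonormality only through $\bP\bP^\top=\bH^{-1}$, and they allow $\bP$ to have more than $d$ columns. These bounds therefore also hold for finite Parseval frames of the spline space.
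\end{remark}

\section{Proofs and auxiliary lemmas}\label{sec:proofs}
We first reduce orthonormality to a combinatorial property of the columns of $\bP$. We then test this property on random lattices, which gives Proposition~\ref{prop:kraft} and the key estimate, Lemma~\ref{lem:key}. The remaining results are derived from these two.

\subsection{Minors of the inverse Gram matrix}
\begin{definition}
A pair $(S,T)$ of sets of integers is \emph{admissible} if, for some $q\ge1$,
\[
S=S_1\cup\dots\cup S_q,\qquad T=T_1\cup\dots\cup T_q,
\]
where $|S_a|=|T_a|=k$ for all $a$ and $S_a\cup T_a<S_{a+1}\cup T_{a+1}$ for $a<q$.

Let $\Omega$ be a finite set of integers. A finite family $\mathcal F$ of subsets of $\Omega$, with repetitions allowed, is \emph{crossing} if, for every admissible pair $(S,T)$ of subsets of $\Omega$, at least $|S|=kq$ members of $\mathcal F$ meet both $S$ and $T$.
\end{definition}

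The property depends only on the order of the points of $\Omega$. If $\mathcal F$ is crossing on $\Omega$ and $\Omega'\subset\Omega$, then the sets $F\cap\Omega'$ form a crossing family on $\Omega'$.

\begin{lemma}\label{lem:minor}
If $(S,T)$ is an admissible pair in $\{1,\dots,d\}$, then $(\bH^{-1})_{S,T}$ is non-singular. Consequently, if $\bP\bP^\top=\bH^{-1}$, then the sets $F_j=\{i:P_{ij}\ne0\}$ form a crossing family.
\end{lemma}

\begin{proof}
List $S$ and $T$ as $s_1<s_2<\cdots$ and $t_1<t_2<\cdots$. If $t_u$ is the $b$th element of $T_a$ and $a<q$, then $s_{u+k}$ is the $b$th element of $S_{a+1}$. Since $T_a<S_{a+1}$, we get $s_{u+k}-t_u\ge(k-b)+b=k$. So $s_{u+k}\le x+k$ implies $t_u\le x$, which gives
\[
|S\cap[1,x+k]|\le|T\cap[1,x]|+k\qquad\text{for all }x.
\]

List the complements $T^c$ and $S^c$ in $\{1,\dots,d\}$ as $i_1<\dots<i_m$ and $j_1<\dots<j_m$. We claim that $j_a\le i_a+k$. This is clear if $i_a+k\ge d$. Otherwise, with $x=i_a$,
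\[
|S^c\cap[1,x+k]|\ge x-|T\cap[1,x]|=a,
\]
which proves the claim. By symmetry, $|i_a-j_a|\le k$ for all $a$.

The continuous Cauchy--Binet formula gives
\[
\det\bH_{T^c,S^c}=\int_{x_1<\dots<x_m}\det[B_{i_a}(x_b)]\,\det[B_{j_a}(x_b)]\,dx_1\cdots dx_m.
\]
By (B2) the integrand is non-negative. The integers $u_a=\max(i_a,j_a)$ increase strictly, and both $B_{i_a}$ and $B_{j_a}$ are positive on $(\xi_{u_a-1},\xi_{u_a})$. By (B2) again, the integrand is positive on the product of these intervals. Hence $\det\bH_{T^c,S^c}>0$, where an empty determinant equals one. Jacobi's identity
\begin{equation}\label{eq:jacobi}
\det(\bH^{-1})_{S,T}=\pm\frac{\det\bH_{T^c,S^c}}{\det\bH}
\end{equation}
proves the first assertion.

For the second, write $(\bP\bP^\top)_{S,T}=\sum_j\bP_{S,j}\bP_{T,j}^\top$. The $j$th term has rank at most one, and it vanishes unless $F_j$ meets both $S$ and $T$.
\end{proof}

\subsection{Random lattices}
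For $\ell>0$, let $\theta$ be uniform on $[0,2\ell)$ and put
\[
\Lambda_0=\theta+2\ell\mathbb Z,\qquad\Lambda_1=\Lambda_0+\ell.
\]
We say that the points of $\Lambda_c$ have \emph{colour} $c$. The colours alternate along the lattice $\Lambda_0\cup\Lambda_1=\theta+\ell\mathbb Z$.

\begin{lemma}\label{lem:lattice}
\begin{itemize}
\item[(i)] If $A$ is a finite union of bounded intervals, then
\[
\int_0^\infty\Pr(A\text{ meets both }\Lambda_0\text{ and }\Lambda_1)\,d\ell=|A|\ln2.
\]
\item[(ii)] Let $\varphi\ge0$ be a step function with bounded support, and let $\sigma_c=\sum_{x\in\Lambda_c}\varphi(x)$. Then $\E\sigma_c=\frac1{2\ell}\int\varphi$ and, for every $\ell_*>0$,
\[
\int_{\ell_*}^\infty\E(\sigma_0\sigma_1)\,d\ell\le\frac1{2\ell_*}\Big(\int\varphi\Big)^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $u(\ell)$ be the probability that a uniformly shifted copy of $\ell\mathbb Z$ meets $A$. By inclusion--exclusion, the integrand equals $2u(2\ell)-u(\ell)$. Its integral over $(0,R)$ is $\int_R^{2R}u(\ell)\,d\ell$. If $\ell$ exceeds the diameter of $A$, then $u(\ell)=|A|/\ell$. So the integral equals $|A|\ln2$ for all large $R$.

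(ii) The formula for $\E\sigma_c$ is immediate. The function $\gamma(y)=\int\varphi(x)\varphi(x+y)\,dx$ is even and non-negative, and $\int_0^\infty\gamma=\frac12(\int\varphi)^2$. We have
\[
\E(\sigma_0\sigma_1)=\frac1{2\ell}\sum_{j\in\mathbb Z,\ j\text{ odd}}\gamma(j\ell)\le\frac1\ell\sum_{j\ge1}\gamma(j\ell).
\]
Substituting $y=j\ell$ in the $j$th term, we obtain
\[
\int_{\ell_*}^\infty\E(\sigma_0\sigma_1)\,d\ell\le\int_0^\infty\frac{\gamma(y)}y\Big\lfloor\frac y{\ell_*}\Big\rfloor\,dy\le\frac1{\ell_*}\int_0^\infty\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kraft}]
Divide $[0,1)$ into consecutive half-open intervals $\Delta_1,\dots,\Delta_s$ of lengths $w_1,\dots,w_s$. For a basis element $f_j$, let $A_j$ be the union of those $\Delta_a$ for which $f_j$ does not vanish identically on $J_a$. Then $\sum_j|A_j|=\sum_aw_aD_a$.

If $\xi_i$ is a common endpoint of two of the intervals $J_a$, then $k\le i\le d$. Attach to it the set $\{i-k+1,\dots,i\}$, which indexes the $B$-splines that are positive at $\xi_i$. Since every $J_a$ contains at least $k$ knot intervals, these sets are disjoint and are ordered like the endpoints.

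Fix $\ell$ and $\theta$. Let $q$ be the number of pairs of consecutive lattice points $x,x+\ell$ with $x\in\Delta_a$ and $x+\ell\in\Delta_b$ for some $a<b$. For each such pair, take the set attached to the right endpoint of $J_a$ and give it the colour of $x$. Take also the set attached to the left endpoint of $J_b$ and give it the colour of $x+\ell$. The two sets may coincide. Both precede the sets of the next pair, because that pair starts in some $\Delta_{a'}$ with $a'\ge b$.

If $q\ge1$, the unions of the sets of colour $0$ and of colour $1$ thus form an admissible pair $(S,T)$ with $|S|=kq$. If $F_j$ meets both $S$ and $T$, then by (B1) the set $A_j$ meets both $\Lambda_0$ and $\Lambda_1$. By Lemma~\ref{lem:minor}, at least $kq$ of the sets $A_j$ meet both lattices. Lemma~\ref{lem:lattice}(i) now gives
\[
\ln2\sum_aw_aD_a\ge k\int_0^\infty\E q\,d\ell
=k\int_0^\infty\Big[(1-\ell)_+-\sum_a(w_a-\ell)_+\Big]\frac{d\ell}\ell .
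\]
For $0<\delta<w$ we have $\int_\delta^\infty(w-\ell)_+\,d\ell/\ell=w\ln(w/\delta)-w+\delta$. Letting $\delta\to0$, we see that the last integral equals $\sum_aw_a\ln(1/w_a)$. This proves \eqref{eq:kraft}.

Finally, let $z=\sum_a2^{-D_a/k}$ and take $w_a=2^{-D_a/k}/z$. Then \eqref{eq:kraft} reads $0\ge k\log z$.
\end{proof}

\subsection{The size of a crossing family}
In the last proof, each lattice point stood for $2k$ indices, and a basis element was charged for a whole group as soon as it involved one of them. For scattered supports this can overstate the true size by a constant factor. To avoid the loss, we sample only one index per lattice point. We then produce $2k-1$ further indices by resampling, conditionally on the list of the sets of relevant size that the sample meets. This list carries little information, so the new indices are usually distinct.

Below, $\Ent$ denotes Shannon entropy in bits. We use only its standard properties, see \cite{CT}.

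\begin{lemma}\label{lem:key}
Every crossing family $\mathcal F$ on a set of $m\ge1$ points satisfies
\[
\frac1m\sum_{F\in\mathcal F}|F|\ge k\log m-C\log^3(2+\log m).
\]
\end{lemma}

\begin{proof}
Let $\lambda=\lfloor\log m\rfloor$ and keep the $2^\lambda$ points that lie in the fewest members of $\mathcal F$. The left-hand side does not increase, and $k\log m$ decreases by at most $k$. So we may assume that $m=2^\lambda$ and $\Omega=\{0,\dots,m-1\}$. We discard the empty members. We may also assume that $\lambda\ge2$ and
\begin{equation}\label{eq:total}
\sum_{F\in\mathcal F}|F|\le k\lambda m,
\end{equation}
since otherwise there is nothing to prove.

We shall show that, for all integers $1\le t<t'\le\min(2t,\lambda)$,
\begin{equation}\label{eq:range}
\mu:=\frac1m\sum_{2^t\le|F|<2^{t'}}|F|\ \ge\ k(t'-t)-C\log^2\lambda.
\end{equation}
The lemma follows by summing \eqref{eq:range} over $t=1,2,4,\dots$ with $t<\lambda$ and $t'=\min(2t,\lambda)$. Indeed, there are $\lceil\log\lambda\rceil$ such ranges, they are disjoint, and the differences $t'-t$ add up to $\lambda-1$.

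In proving \eqref{eq:range} we may assume that $\mu\le kt$ and $t'-t>2\log\lambda$. Put
\[
\ell_0=\lambda2^t,\qquad\ell_1=2^{t'}/\lambda,
\]
so that $\ell_0<\ell_1\le m$. For $\ell\in[\ell_0,\ell_1]$, call a member $F$ \emph{small} if $|F|<\ell/\lambda$, \emph{large} if $|F|\ge2^{t'}$, and \emph{medium} otherwise. Every medium set is counted in $\mu$.

\medskip\noindent{\sc Step 1: Sampling.}
Divide $[0,m)$ into half-open \emph{cells} of length $2^t$. In each cell mark one point of $\Omega$, uniformly and independently of the other cells and of $\theta$. Let $A_F$ be the union of the cells whose marked point belongs to $F$, and put $\varphi_F(x)=\Pr(x\in A_F)$. Then
\[
\E|A_F|=\int\varphi_F=|F|.
\]

Fix $\ell\in[\ell_0,\ell_1]$ and $\theta$, and let $\rho$ be the number of lattice points in $[0,m)$. The mean of $\rho$ over $\theta$ is $m/\ell$. Since $\ell\ge2^t$, these points lie in distinct cells, and we give each of these cells the colour of its lattice point. Let $Y_c$ be the vector of the marked points in the cells of colour $c$. For fixed $\theta$, the vectors $Y_0$ and $Y_1$ are independent, and
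\begin{equation}\label{eq:hit}
\Pr(F\text{ meets }Y_c)\le\sigma_c(F):=\sum_{x\in\Lambda_c}\varphi_F(x).
\end{equation}

Let $\mathcal M_c$ be the list of the medium sets that meet $Y_c$. Put $Y_c^1=Y_c$ and draw $Y_c^2,\dots,Y_c^{2k}$ so that, given $\mathcal M_c$, all $2k$ vectors are independent and identically distributed. Do this independently for the two colours. Each $Y_c^b$ has the same distribution as $Y_c$, and it meets exactly the same medium sets as $Y_c$.

For the $a$th coloured cell, $a=1,\dots,\rho$, let $X_a$ be the set of its points that occur in these vectors. Call the cell \emph{bad} if $|X_a|<2k$, and let $g$ be the number of bad cells. Let $Z$ be the number of members of $\mathcal F$ that meet sets $X_a$ of both colours.

Whenever neither of two consecutive coloured cells is bad, take the $k$ largest points of $X_a$ and the $k$ smallest points of $X_{a+1}$. Put the set of colour $0$ into $S$ and the other into $T$. There are at least $\rho-1-2g$ such pairs of cells, and $(S,T)$ is admissible if there is at least one. Hence
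\begin{equation}\label{eq:demand}
Z\ge k(\rho-1-2g).
\end{equation}

\medskip\noindent{\sc Step 2: Few cells are bad.}
Consider a distribution on $2^t$ points with entropy $\eta$ and largest atom $\pi$. Conditioning on whether that atom occurs gives $\eta\le1+(1-\pi)t$. So two independent samples coincide with probability at most $\pi\le(1+t-\eta)/t$.

Keep $\theta$ fixed, and apply this to the conditional distribution, given $\mathcal M_c$, of the marked point $y_a$ in a cell of colour $c$. There are fewer than $2k^2$ pairs of copies, so
\[
\Pr(\text{the $a$th cell is bad})\le\frac{2k^2}t\big(1+t-\Ent(y_a\mid\mathcal M_c)\big).
\]
If there are $\rho_c$ cells of colour $c$, then $\Ent(Y_c)=\rho_ct$. As $\mathcal M_c$ is a function of $Y_c$,
\[
\sum_{a\text{ of colour }c}\Ent(y_a\mid\mathcal M_c)\ge\Ent(Y_c\mid\mathcal M_c)=\rho_ct-\Ent(\mathcal M_c).
\]
Thus, for fixed $\theta$,
\begin{equation}\label{eq:bad}
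\E g\le\frac{2k^2}t\big(\rho+\Ent(\mathcal M_0)+\Ent(\mathcal M_1)\big).
\end{equation}

Let $\psi(u)$ be the binary entropy function for $0\le u\le1/2$, and let $\psi(u)=1$ for $u>1/2$. It is concave and non-decreasing, and $\psi(u)\le u\log(e/u)$ for $u\le1/2$. By subadditivity of entropy and \eqref{eq:hit},
\[
\Ent(\mathcal M_c)\le\sum_{F\text{ medium}}\psi(\sigma_c(F)).
\]
By Jensen's inequality, the mean over $\theta$ of the term belonging to $F$ is at most $\psi(|F|/(2\ell))$. The set $F$ can be medium only if $\ell\le\lambda|F|$, and
\[
\int_0^{\lambda|F|}\psi\Big(\frac{|F|}{2\ell}\Big)\,d\ell
\le|F|\Big(1+\int_1^\lambda\frac{\log(2es)}{2s}\,ds\Big)\le C|F|\log^2\lambda.
\]
From now on, expectations include the average over $\theta$. Integrating \eqref{eq:bad}, and using $\ln(\ell_1/\ell_0)\le t$ and $\mu\le kt$, we get
\begin{equation}\label{eq:badint}
\int_{\ell_0}^{\ell_1}\E g\,d\ell\le\frac{2k^2}t\Big(m\ln\frac{\ell_1}{\ell_0}+C\mu m\log^2\lambda\Big)\le Cm\log^2\lambda.
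\end{equation}

\medskip\noindent{\sc Step 3: Counting the sets that meet both colours.}
We bound the contribution of each kind of set to $\int_{\ell_0}^{\ell_1}\E Z\,d\ell$.

A large set contributes at most $\ell_1\le|F|/\lambda$. By \eqref{eq:total}, the large sets together contribute at most $km$.

A set is small only when $\ell>\lambda|F|$. For fixed $\theta$, it meets both colours with probability at most $4k^2\sigma_0(F)\sigma_1(F)$, by \eqref{eq:hit} and the independence of the colours. By Lemma~\ref{lem:lattice}(ii) with $\ell_*=\lambda|F|$, it contributes at most $2k^2|F|/\lambda$ while it is small. By \eqref{eq:total}, these contributions add up to at most $2k^3m$.

A medium set meets both colours if and only if it meets both $Y_0$ and $Y_1$, that is, if and only if $A_F$ meets both $\Lambda_0$ and $\Lambda_1$. Applying Lemma~\ref{lem:lattice}(i) for each choice of the marked points, we see that it contributes at most $\E|A_F|\ln2=|F|\ln2$ while it is medium. Altogether,
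\begin{equation}\label{eq:supply}
\int_{\ell_0}^{\ell_1}\E Z\,d\ell\le\mu m\ln2+Cm.
\end{equation}

\medskip\noindent{\sc Step 4: Conclusion.}
By \eqref{eq:demand} and \eqref{eq:badint}, the same integral is at least
\[
km\ln\frac{\ell_1}{\ell_0}-k\ell_1-Cm\log^2\lambda.
\]
Here $\ln(\ell_1/\ell_0)=(t'-t-2\log\lambda)\ln2$ and $\ell_1\le m$. Comparing with \eqref{eq:supply} and dividing by $m\ln2$ gives \eqref{eq:range}.
\end{proof}

\subsection{Proofs of the remaining results}
For a basis with coefficient matrix $\bP$, let $\nu_i$ be the number of non-zero entries in the $i$th row of $\bP$. Let $\omega_j$ be the number of basis elements that do not vanish identically on $[\xi_{j-1},\xi_j]$. This interval lies in the support of $B_{\min(j,d)}$, so by (B1)
\begin{equation}\label{eq:rows}
\tau=\sum_{j=1}^{n+1}p_j\omega_j,\qquad\omega_j\ge\nu_{\min(j,d)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
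(i) Each $W_v$ has dimension at most $k$ and consists of functions supported in $I_v$. Hence $\tau$ is at most $k$ times the cost \eqref{eq:cost}. A balanced tree has cost at most $\lceil\log r\rceil=\lceil\log((n+1)/k)\rceil$.

Gilbert and Moore \cite{GM} proved that, for positive weights $w_1,\dots,w_r$ with sum one, there is a binary tree with leaves in the given order whose $a$th leaf has depth less than $\log(1/w_a)+2$. Take $w_a=|Q_a|$. Merging knot intervals into blocks does not increase the entropy, so this tree has cost at most $\cE+2$. A tree of least cost satisfies both bounds.

(ii) Order the row counts as $\nu_{(1)}\le\dots\le\nu_{(d)}$. Restrict the crossing family of Lemma~\ref{lem:minor} to the $m$ rows with the smallest counts. Their mean count is at most $\nu_{(m)}$, so Lemma~\ref{lem:key} gives
\[
\nu_{(m)}\ge k\log m-C\log^3(2+\log m),\qquad m=1,\dots,d.
\]
In particular, $\log m\le C(\nu_{(m)}+1)$. Using this to bound $\log(2+\log m)$, we find a constant $C_0$, depending only on $k$, such that
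\[
\log m+2\log(2+\log m)\le\Phi(\nu_{(m)}),\qquad\Phi(x):=\frac xk+C_0\log^3(x+8).
\]
The function $\Phi$ is increasing, and it is concave on $[0,\infty)$ because $8>e^2$. Grouping the terms with $2^s\le m<2^{s+1}$, we get
\[
\sum_{i=1}^d2^{-\Phi(\nu_i)}\le\sum_{m\ge1}\frac1{m(2+\log m)^2}\le\sum_{s\ge0}\frac1{(2+s)^2}<1.
\]
Each row occurs at most $k+1$ times in \eqref{eq:rows}, so $\sum_j2^{-\Phi(\omega_j)}\le k+1$. Two applications of Jensen's inequality yield
\[
\cE-\Phi(\tau)\le\cE-\sum_jp_j\Phi(\omega_j)=\sum_jp_j\log\frac{2^{-\Phi(\omega_j)}}{p_j}\le\log(k+1).
\]
If $\tau\ge k\cE$, there is nothing to prove. Otherwise the last inequality gives
\[
\tau\ge k\cE-kC_0\log^3(k\cE+8)-k\log(k+1)\ge k\cE-C\log^3(\cE+2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
(i) Apply \eqref{eq:kraft} to the single knot intervals with $w_j=p_j$, and use Theorem~\ref{thm:main}(i).

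(ii) Use the balanced tree, which has cost $N$ and $2^N-1$ internal nodes. Each $W_v$ has dimension $k$. For $s=1,\dots,k$, consider the elements of $W_v$ whose coefficients vanish at the last $k-s$ of the $B$-splines that span $V_v$. They form a subspace of dimension at least $s$. So the $s$th basis element of $W_v$ can be chosen in this subspace and orthogonal to the previous $s-1$. It vanishes on the last $k-s$ knot intervals of $I_v$. Each internal node thus saves $k(k-1)/2$ intervals of length $1/(k2^N)$, which proves the upper bound.

For the lower bound, apply \eqref{eq:kraft} to the $2^N$ blocks with equal weights. This gives $\sum_a|Q_a|D_a\ge kN$. If the support of a basis element is an interval, then the blocks on which it does not vanish cover at most $2(k-1)$ knot intervals outside its support. Hence $\tau\ge kN-2(k-1)d/(n+1)$, and $d/(n+1)=1-2^{-N}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
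(i) The argument uses the exponential decay of inverses of band matrices, as in \cite{Demko}. Let $L=2^l$, and call $\mathbf B_a$ a \emph{separator} if $L$ divides $a$. The corresponding points $\zeta_a$ cut $[0,1]$ into pieces of at most $L$ blocks. On each piece, run {\sc Step 2} of the algorithm with a balanced tree. This gives an orthonormal basis of the span $V_0$ of the non-separators, with total support at most $kl$.

Subtract from each $B$-spline in a separator its projection onto $V_0$. The remainder is supported on the two adjacent pieces. Orthonormalize the remainders within each separator. This completes the basis and adds at most $2k$ to the total support.

Let $U$ index the $B$-splines in the separators, and let $J$ index the others. If $U$ is empty, the basis is orthonormal. Otherwise the Gram matrix of the remainders is the Schur complement
\[
\mathbf K=\bH_{U,U}-\bH_{U,J}(\bH_{J,J})^{-1}\bH_{J,U}
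=\bH_{U,U}-\sum_{s\ge0}\bH_{U,J}(\bI-\bH_{J,J})^s\bH_{J,U}.
\]
Its eigenvalues are at least $\kappa$, because $\mathbf K^{-1}=(\bH^{-1})_{U,U}$. The supports of the remainders show that it is block tridiagonal.

The matrix $\bH$ links only equal or adjacent tuplets, while neighbouring separators are $L\ge2$ tuplets apart. So only the terms with $s\ge L-2$ contribute to an off-diagonal block of $\mathbf K$. By (B3), such a block has norm at most $(1-\kappa)^{L-2}/\kappa$. The orthonormalization multiplies it on each side by a matrix of norm at most $\kappa^{-1/2}$. There are two off-diagonals, and the bound on $\|\mathbf G-\bI\|$ follows.

The least $l\ge1$ for which this bound is at most $\varepsilon$ satisfies $2^l\le C\log(1/\varepsilon)$, which gives $\tau\le k\log\log(1/\varepsilon)+C$. Theorem~\ref{thm:main}(i) gives an orthonormal basis with $\tau\le k\log d+2k$. The better of the two bases has $\tau\le k\log M+C$.

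(ii) For equally spaced knots, the entries of $\bH$ are values at integers of the cardinal $B$-spline of degree $2k+1$:
\[
H_{ij}=\frac1{(2k+1)!}\sum_{s=0}^{2k+2}(-1)^s\binom{2k+2}s(k+1+i-j-s)_+^{2k+1}.
\]
So $(2k+1)!\,\bH$ has integer entries. Put $\beta=\kappa/(2k+1)!$. The matrices $\mathbf G=\bP^\top\bH\bP$ and $\bH^{1/2}\bP\bP^\top\bH^{1/2}$ have the same eigenvalues, and therefore
\begin{equation}\label{eq:perturb}
\|\bP\bP^\top-\bH^{-1}\|\le\varepsilon/\kappa.
\end{equation}

Let $J$ be a run of $m$ consecutive indices, where $\beta^m>\varepsilon$. The matrix $\bH_{J,J^c}$ has at most $2k$ non-zero rows. By the Schur complement formula,
\[
(\bH^{-1})_{J,J}=(\bH_{J,J})^{-1}+\mathbf R,\qquad\operatorname{rank}\mathbf R\le2k.
\]
Let $(S,T)$ be an admissible pair in $J$, and put $\mathbf Z=((\bH_{J,J})^{-1})_{S,T}$. The matrix $\bH_{J,J}$ is itself the Gram matrix of the $B$-splines of a knot sequence, so $\mathbf Z$ is non-singular by Lemma~\ref{lem:minor}. Formula \eqref{eq:jacobi}, the integrality above, and $\det\bH_{J,J}\le1$ give $|\det\mathbf Z|\ge((2k+1)!)^{-m}$. Since $\|\mathbf Z\|\le1/\kappa$, the smallest singular value of $\mathbf Z$ is at least
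\[
\kappa^{m-1}|\det\mathbf Z|\ge\beta^m/\kappa>\varepsilon/\kappa.
\]
By \eqref{eq:perturb}, the matrix $(\bP\bP^\top)_{S,T}-\mathbf R_{S,T}$ is non-singular. Hence $(\bP\bP^\top)_{S,T}$ has rank at least $|S|-2k$. It follows that the sets $\{i\in J:P_{ij}\ne0\}$, $j=1,\dots,d$, together with $2k$ copies of $J$, form a crossing family on $J$. Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:run}
\frac1m\sum_{i\in J}\nu_i\ge k\log m-2k-C\log^3(2+\log m).
\end{equation}

The assertion is trivial when $M$ is bounded in terms of $k$, so let $M$ be large. The largest integer $m_0\le d$ with $\beta^{m_0}>\varepsilon$ then satisfies $m_0\ge2$ and $M/C\le m_0\le M$. Divide $\{1,\dots,d\}$ into runs of lengths between $m_0/3$ and $m_0$, and apply \eqref{eq:run} to each. We obtain
\[
\frac1d\sum_{i=1}^d\nu_i\ge k\log M-C\log^3(2+\log M).
\]
By \eqref{eq:rows}, $\tau\ge(d+k)^{-1}\sum_i\nu_i$. Since $M\le d$, the factor $d/(d+k)$ lowers the bound by at most $k^2$.
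\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
(i) Let $u$ be an internal node below $v$. The interval $I_u$ lies on one side of $\zeta_{a(v)}$, and it overlaps the support of $\mathbf B_{a(v)}$ only if $\zeta_{a(v)}$ is one of its two endpoints. So the basis of $W_u$ is paired with at most two tuplets, and the projections need at most $2k\sum_u\dim W_u=2kd$ inner products. The orthonormalizations within the spaces $W_v$ need at most $(k+1)d/2$ more.

A member of $\mathbf B_a$ occurs in an element of $W_v$ only if $v$ is an ancestor of the leaf $Q_a$. For a balanced tree, each row of $\bP$ therefore has at most $k\lceil\log r\rceil$ non-zero entries.

(ii) Apply Lemma~\ref{lem:key} with $m=d$ to the crossing family of Lemma~\ref{lem:minor}.
\end{proof}

\end{document}
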